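# When Sellers Profit from Not Learning: The Long-Run Value of Ignorance in Sequential Negotiations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a sequence of sellers who make repeated offers to privately informed buyers and learn about the distribution of valuations from earlier negotiations. We ask how much they can gain from never learning it. Valuations lie in $[a,1]$, the true density lies between fixed positive bounds, and the discount factor is $\delta\ge 1/2$. As $a/\sqrt{1-\delta}\to0$, the highest long-run profit, over all priors with the truth in their support, is asymptotically the fraction
$$1-\exp\Big(-\sqrt{2\log(1/\delta)\,\log\big(\sqrt{1-\delta}/a\big)}\Big)$$
of the static monopoly profit. Informed sellers earn only order $\sqrt{1-\delta}$ in this limit. The maximum is attained by priors, depending on $a$, that are pessimistic about low valuations. Pessimism makes slow concessions credible, and the resulting negotiations never test it. When in addition $\delta\to1$, the same fraction gives the largest long-run share of surplus lost to delay.

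## 1 Introduction

Sellers in a new market often know little about their buyers beyond the record of earlier deals. Ambrus, de Groot, Lu, Mueller, Rablen & Shortland (2025) document this for ransom negotiations with Somali pirates. They model a sequence of screening games with an unknown distribution of valuations, and give conditions under which profits converge to those of informed sellers. In their estimates, incorrect beliefs cost the pirates a substantial part of the surplus.

In this paper, we ask whether sellers in that model can be permanently *better off* for failing to learn, and by how much. A seller who posts a single price cannot gain from an error. A seller who bargains can, because her belief tells the buyer how fast she will concede. Not every belief survives, however. The public record eventually corrects mistakes about how often the offers actually made are accepted. The question is how much commitment is left after that correction.

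Our main result gives an asymptotically exact answer. Let valuations lie in $[a,1]$, let the true density lie between fixed positive bounds, and let $\delta\ge1/2$. Define
$$L=\log\frac{\sqrt{1-\delta}}{a},\qquad \varphi=1-\exp\Big(-\sqrt{2L\log(1/\delta)}\Big).$$
As $L\to\infty$, the highest long-run profit over priors with the truth in their support is $(1+o(1))\varphi M$, where $M$ is the static monopoly profit. Hence, for a fixed discount factor and a vanishing gap $a$, ignorance can deliver the full commitment profit. The ratio of the highest long-run profit to the informed profit diverges if and only if $\delta\to1$ and $a/\sqrt{1-\delta}\to0$. No equilibrium selection is involved, since the path of each negotiation is unique up to ties in the first offer.

The sellers who attain the bound believe that a buyer whose valuation is below some threshold $c$ can pay almost nothing. They are in no hurry to reach such buyers, and they never try to separate them from one another. The data therefore reveal how many buyers are below $c$, but not what these buyers would pay. Buyers above $c$ anticipate a long impasse and pay to avoid it.

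We also show that, as $\delta\to1$ and $L\to\infty$, long-run payoffs under every such prior are those of a single impasse, up to errors small relative to $\varphi$. The largest long-run loss from delay is then asymptotically the share $\varphi$ of total surplus. These are results about what learning permits. The priors that attain the bounds become more extreme as $a$ falls, a point we return to in Section 6.

## 2 Related Literature

The model is from Ambrus *et al.* (2025). They prove learning for families of distributions that are strictly ordered or cross at most once, provided that sellers screen enough. They also observe that different distributions can generate the same acceptance probabilities. We drop the restrictions on crossings and determine what this confounding can be worth.

Each negotiation is the game of Sobel & Takahashi (1983), Fudenberg *et al.* (1985) and Gul *et al.* (1986). Profits of order $\sqrt{1-\delta}$ are familiar from the linear example in that literature. Ausubel & Deneckere (1989) prove a uniform Coase conjecture, and obtain near-monopoly profit from reputational equilibria when there is no gap. Board & Pycia (2014) obtain monopoly profit when low types take an outside option. In our model low types stay, and the seller merely believes that they are not worth serving.

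Our lower bound builds on the indifference recursion for two buyer types, found for example in Hart (1989) and studied in detail by Dilmé (2024). Bursts of agreement separated by an impasse appear in Deneckere & Liang (2006), where they are caused by interdependent values. What we add is that such a path can survive Bayesian learning about a distribution with no holes or atoms, and that no surviving belief does asymptotically better.

Incomplete learning of demand goes back to Rothschild (1974), and beliefs that are wrong only where they are untested are self-confirming in the sense of Fudenberg & Levine (1993). Aghion *et al.* (1991) and Fudenberg & He (2026) give conditions under which patient experimentation recovers the full-information payoff. In their decision problems that payoff is a ceiling, which it is not here. Ignorance serves as commitment in Carrillo & Mariotti (2000), and forgetting does so in Schlegel & Sun (2025). Madarász (2021) overturns the Coase conjecture through a behavioral bias. Our sellers are Bayesian and forget nothing.

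## 3 The Model

### 3.1 Sequential Negotiations

In each negotiation $n=1,2,\dots$, a new seller with valuation $0$ meets a new buyer. The seller makes an offer in every period until one is accepted. Both discount by $\delta\in[1/2,1)$, and we write $\varepsilon=1-\delta$ and $\rho=\log(1/\delta)$, so that $\varepsilon\le\rho\le2\varepsilon$. Negotiations do not overlap and are publicly observed.

Buyers' valuations are private and drawn independently from a distribution $F$ on $[a,1]$, where $a>0$. Fix $0<d<1<D$. We assume that $F$ belongs to the set $\mathcal T$ of distributions on $[a,1]$ with density in $[d,D]$.

Sellers have a commonly known prior over distributions on $[a,1]$. The prior is *admissible* for $F$ if:

- the densities of its distributions take values in a common compact subinterval of $(0,\infty)$, which may depend on the prior, and
- it gives positive probability to every neighborhood of $F$ in the supremum norm on c.d.f.'s.

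These are the boundedness and support assumptions of Ambrus *et al.* (2025). They also assume continuous densities. We allow jumps, and show in Section 4.4 that this does not drive the main result.

Seller $n$ bargains with the posterior mean distribution $G_n$ as her belief.

### 3.2 Equilibrium Within a Negotiation

Fix a belief $G$ whose density is bounded and bounded away from zero, and let $v=G^{-1}$. The state $q\in[0,1]$ means that the remaining types are $[a,v(q)]$.

We use the following standard result (Fudenberg *et al.*, 1985; Gul *et al.*, 1986; see Deneckere & Liang, 2006, for this formulation). There is a unique pair of a continuous function $V$ and a nondecreasing, right-continuous function $P$ such that
$$V(q)=\max_{0\le y\le q}\{(q-y)P(y)+\delta V(y)\},\qquad P(q)=\varepsilon v(q)+\delta P(t(q)),\tag{1}$$
where $t(q)$ is the largest maximizer. Iterating $t$ leads to $0$ in finitely many steps. In every perfect Bayesian equilibrium, the seller first offers $P(y)$ for some maximizer $y$ at $q=1$, and the state then follows $t$. We allow ties in the first offer to be broken by any function of the public history.

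We number the path from the end: $0=y_0<y_1<\dots<y_N<y_{N+1}=1$. The *cutoffs* are $x_k=v(y_k)$ and the prices are $p_k=P(y_k)$. Thus $p_0=x_0=a$ and $p_k=\varepsilon x_k+\delta p_{k-1}$.

Let $w_0=\delta^N$ and $w_k=\varepsilon\delta^{N-k}$ for $1\le k\le N$. These weights sum to one. A buyer who accepts $p_k$ does so after $N-k$ periods, and
$$\delta^{N-k}=\sum_{i\le k}w_i,\qquad \delta^{N-k}p_k=\sum_{i\le k}w_ix_i.$$
Under the true distribution, expected discounted profit and the surplus lost to delay are therefore
$$\text{profit}=\sum_{k=0}^Nw_k\,x_k(1-F(x_k)),\qquad \text{loss}=\sum_{k=0}^Nw_k\int_a^{x_k}x\,dF(x).\tag{2}$$
Replacing $F$ by $G$ in the first sum gives $V(1)$. Profit never exceeds $M=\max_x x(1-F(x))$, which an informed seller with commitment can obtain. Note that $M\ge d/4$.

### 3.3 Long-Run Profit

The *long-run profit* under a prior is the limit superior of average expected profit in the first $n$ negotiations, when valuations are drawn from $F$. The long-run loss is defined in the same way. Let $\Pi^*$ be the supremum of long-run profit over admissible priors, and let $\Pi^I$ be the profit when $F$ is commonly known.

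With $L=\log(\sqrt\varepsilon/a)$, we write $s=\sqrt{2\rho L}$ and $\varphi=1-e^{-s}$ when $L>0$. Limits in $(a,\delta)$ are always taken after the number of negotiations has gone to infinity. All asymptotic statements are uniform over $F\in\mathcal T$, over priors and over $\delta\in[1/2,1)$.

## 4 The Value of Ignorance

Proofs are in the Appendix.

### 4.1 Informed Sellers

We begin with the benchmark.

**Proposition 1.** *For every $F\in\mathcal T$,*
$$\max\{a,\ M\sqrt\varepsilon/6\}\le\Pi^I\le a+\frac{24D}{d^2}\sqrt\varepsilon.$$

### 4.2 Pessimism About Low Valuations

For $c\in(a,1)$, let $Q(x)=\frac{1-a/x}{1-a/c}$. This is the equal-revenue distribution conditioned on $[a,c]$. Consider beliefs that are strictly more pessimistic than $Q$ about buyers below $c$:
$$G(x)>G(c)\,Q(x)\quad\text{for all }x\in(a,c).\tag{3}$$

We call a prior *pessimistic below $c$* if a distribution $\tilde F$ drawn from it has density at least $d$ on $[c,1]$ and, for each $x\in(a,c)$,
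$$E\big[\tilde F(x)\ \big|\ \tilde F|_{[c,1]}\big]>\tilde F(c)\,Q(x)\quad\text{almost surely}.$$
The inequality restricts only a conditional mean, so the prior need not rule out any shape below $c$.

**Proposition 2.** *If a belief satisfies (3), no equilibrium cutoff lies in $(a,c)$. If an admissible prior is pessimistic below $c$, then $G_n$ satisfies (3) in every negotiation. For every $c\in(a,1)$, there is a prior that is pessimistic below $c$ and admissible for all $F\in\mathcal T$ at once.*

### 4.3 Arbitrary Priors

Our main result says that pessimism below the monopoly price is asymptotically the most profitable error that can survive.

**Proposition 3.**

1. *As $L\to\infty$, $\ \Pi^*=(1+o(1))\,\varphi M$.*
2. *Fix $c\in(0,1)$. As $L\to\infty$, every admissible prior that is pessimistic below $c$ yields long-run profit at least $(1-o(1))\,\varphi\, c(1-F(c))$.*
3. *For every $L_0$ there is a constant $C$ such that $\Pi^*\le C\,\Pi^I$ whenever $L\le L_0$.*

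The following intuition explains the formula. Suppose that the seller screens very finely just above $c$. With $k$ rounds to go, her price is about $c(1-\delta^k)$. She is willing to make this offer, rather than skip to the next one, only if her value $V$ is at least about $\delta^{-k}$ times its level one round later. Sustaining $K$ rounds thus requires $V$ to range over a factor of about $e^{\rho K^2/2}$.

Learning limits this range. Sellers see that a substantial fraction of buyers wait for the last offer, so $V$ never falls below order $a$. On the other side, each round in which $V$ exceeds $\sqrt\varepsilon$ removes a mass of at least $\sqrt\varepsilon$, so these rounds take comparatively little time. The available factor is therefore about $\sqrt\varepsilon/a=e^L$. This gives $\rho K\approx s$ and an opening price of about $c(1-e^{-s})$.

**Corollary 1.** *For fixed $\delta$, $\ \Pi^*/M\to1$ as $a\to0$. Along any sequence of parameters, $\Pi^*/\Pi^I\to\infty$ if and only if $\delta\to1$ and $a/\sqrt{1-\delta}\to0$.*

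By part 2, an unbounded gain does not require sellers to guess the monopoly price. Any fixed threshold produces one, for every $F\in\mathcal T$.

### 4.4 Two Possible Distributions

Rich priors are not needed to attain the bound.

**Proposition 4.** *For large $L$ and every $F\in\mathcal T$, there is an admissible prior on two distributions, $F$ and $F'$, under which the posterior never changes and every seller's expected profit is $(1+o(1))\varphi M$. In addition, either one of the following can be arranged.*

1. *The equilibrium offers are those that would be made if $F'$ were commonly known.*
2. *If $F$ has a continuous density, so does $F'$.*

Under the prior in part 1, consider announcing the true distribution publicly. If it is $F'$, sellers' profits do not change. If it is $F$, they fall by a factor that diverges as $\delta\to1$ and $L\to\infty$. Close to this limit, sellers as a group would refuse even free public information.

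When $F$ is uniform, the $F'$ constructed for part 1 is first-order stochastically dominated by $F$. Informed profit is therefore not monotone in that order. The proof of Proposition 1 in Ambrus *et al.* (2025) appeals to such monotonicity, but needs it only for an explicit lower bound on profit, for which it does hold.

## 5 Delay and the Split of Surplus

We next describe long-run negotiations under any admissible prior. Given $\eta\in(a,1)$, let $N_\eta$ be the number of cutoffs above $\eta$ in a negotiation. Let $\hat c$ be the lowest of them, with $\hat c=1$ if there is none, and let $\alpha=1-\delta^{N_\eta}$.

**Proposition 5.** *Let $\delta\to1$ and $L\to\infty$. One can let $\eta\to0$ in such a way that, under every admissible prior, all negotiations outside a set of expected long-run frequency zero satisfy $\alpha\le(1+o(1))\varphi$ and*
$$\text{profit}=\alpha\,\hat c\,(1-F(\hat c))+o(\varphi),\qquad \text{loss}=\alpha\int_a^{\hat c}x\,dF(x)+o(\varphi).$$
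*If the prior is pessimistic below a fixed $c\in(0,1)$, these negotiations have $\hat c=c$ and $\alpha=(1+o(1))\varphi$.*

Payoffs are as if buyers above $\hat c$ paid $\alpha\hat c$ at once, while all others waited $N_\eta$ periods and paid nothing. Profit of order $\varphi$ requires $\hat c$ to stay away from zero. It therefore requires a substantial interval $(\eta,\hat c)$ of low valuations that the negotiation does not separate.

Taking $c$ close to $1$ gives the worst case for welfare.

**Corollary 2.** *As $\delta\to1$ and $L\to\infty$, the supremum of the long-run loss over admissible priors is $(1+o(1))\,\varphi\int_a^1x\,dF(x)$.*

## 6 Scope of the Results

First, the gain emerges slowly. For large $L$, the ratio $\Pi^*/\Pi^I$ has order $\min\{\sqrt L,1/\sqrt\varepsilon\}$. With patient players and a small gap, a fixed share of monopoly profit requires $\log(1/a)$ to be at least of order $1/\varepsilon$. We do not claim that the Somali negotiations were in this range.

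Second, the profitable priors cannot have density bounds that stay fixed as $a\to0$. If they did, the proof of Proposition 1 would bound every opening price by $a+O(\sqrt\varepsilon)$. The priors we construct also give small probability to the true lower tail. The large gain is conditional on the true distribution, and is not one that the sellers expect.

Finally, Proposition 5 identifies the largest possible $\alpha$. We do not determine which smaller values occur.

## A Appendix

### A.1 Preliminary Results

Write $\ell_y(q)=(q-y)P(y)+\delta V(y)$ for the payoff from choosing $y$ at state $q$, viewed as an affine function of $q\in[0,1]$. Since $\ell_{t(y)}(y)=V(y)$, equation (1) gives
$$\ell_y(q)=\varepsilon(q-y)v(y)+\delta\,\ell_{t(y)}(q).\tag{4}$$
We have $V(q)\ge\ell_0(q)=aq$. In particular, $y=q$ is never optimal at $q>0$.

Let $\nu(y)$ be the number of iterations of $t$ that take $y$ to $0$, so that $\nu(y_k)=k$ for $k\le N$. Along the path, let $V_k=V(y_k)$ and $\Delta_k=y_{k+1}-y_k$.

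Parts (a) and (b) of the next lemma are standard. The deviation used for (b) also appears in Claim 2 of Ambrus *et al.* (2025).

**Lemma 1.** *For every belief:*

*(a) $V$ is increasing and convex, with subgradient $\sigma(q)=P(t(q))$. If $y$ is optimal at $q$ and $y'$ is optimal at $q'>q$, then $y\le y'$. Hence $\nu$ is nondecreasing.*

*(b) For $1\le k\le N$, $\ \Delta_k(x_k-p_{k-1})\ge V_k$ and $V_{k+1}\ge V_k/(1-p_{k-1}/x_k)$.*

*(c) For $y<q$, $\ V(q)\ge\sqrt\varepsilon\,(q-y)v(y)/6$.*

**Proof:** (a) We have $\ell_y(q)\le V(q)$ for $y\le q$ by (1). For $y>q$, (4) gives $\ell_y(q)\le\delta\ell_{t(y)}(q)$, so the same inequality follows by induction on $\nu(y)$. Thus $V$ is the upper envelope of all the lines $\ell_y$, and the slope $P(y)$ of any optimal line is a subgradient. It follows that $\sigma$ is nondecreasing and that $P=\varepsilon v+\delta\sigma$ is strictly increasing. Monotonicity of subgradients gives $P(y)\le P(y')$, so $y\le y'$.

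(b) At $y_{k+1}$ the seller could skip to $y_{k-1}$. Therefore
$$V_{k+1}=\Delta_kp_k+\delta V_k\ge V_k+\Delta_kp_{k-1}.$$
Since $p_k-p_{k-1}=\varepsilon(x_k-p_{k-1})$, this is the first inequality. Substituting it into the right-hand side gives the second.

(c) Let $\omega=q-y$ and $h=2V(q)/v(y)$. If $h>\omega/2$, then $V(q)>\omega v(y)/4$ and we are done. Otherwise take any $z$ with $y\le z\le q-h$. By (4) and convexity,
$$\begin{aligned}V(z+h)&\ge\varepsilon hv(z)+\delta[V(z)+h\sigma(z)]\\&\ge\varepsilon hv(y)+\delta V(z+h)-\delta h[\sigma(z+h)-\sigma(z)].\end{aligned}$$
As $V(z+h)\le V(q)=hv(y)/2$, we obtain $\sigma(z+h)-\sigma(z)\ge\varepsilon v(y)/2$. At least $\omega/(4h)$ such steps fit into $[y,y+\omega/2]$. Hence
$$V(q)\ge\frac\omega2\,\sigma\Big(y+\frac\omega2\Big)\ge\frac\omega2\cdot\frac{\omega}{4h}\cdot\frac{\varepsilon v(y)}2=\frac{\varepsilon\,\omega^2v(y)^2}{32\,V(q)}.\qquad\square$$

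Let $\gamma_n$ be the largest value of $|G_n(x_k)-F(x_k)|$ over the cutoffs of negotiation $n$. Call the negotiation *accurate* if $\gamma_n\le da/2$. The next lemma uses a standard entropy argument (Clarke & Barron, 1990; Gossner, 2011).

**Lemma 2.** *Under any admissible prior, $\frac1n\sum_{i\le n}E_F[\gamma_i]\to0$. In particular, inaccurate negotiations have expected long-run frequency zero.*

**Proof:** Let $\mu$ be the prior, and let $[\underline d,\overline d]\supseteq[d,D]$ contain the values of its densities. In any negotiation, $V_k\ge ay_k$ and $x_k-p_{k-1}\le x_k-a\le y_k/\underline d$. Lemma 1(b) gives $\Delta_k\ge a\underline d$, so $N\le1/(a\underline d)$.

The outcome reveals which of $N+1$ intervals $I$ contains the valuation. Let $U$ be the set of the prior's distributions within distance $\theta$ of $F$. For $\tilde F\in U$, the relative entropy of one outcome under $F$ with respect to $\tilde F$ is at most
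$$\sum_I\frac{(F(I)-\tilde F(I))^2}{\tilde F(I)}\le\frac{\overline d}{\underline d}\sum_I|F(I)-\tilde F(I)|\le C\theta,$$
where $C$ does not depend on the history or on $\theta$.

The sellers' law of the first $n$ outcomes is at least $\mu(U)$ times their law conditional on $U$. By convexity and the chain rule, the relative entropy of the true law with respect to the sellers' law is at most $-\log\mu(U)+nC\theta$. By the chain rule and Pinsker's inequality, it is at least $2\sum_{i\le n}E_F[\gamma_i^2]$. Divide by $n$, let $n\to\infty$ and then $\theta\to0$, and apply the Cauchy–Schwarz and Markov inequalities. $\square$

### A.2 Proofs

**Proof of Proposition 1:** Here $G=F$ and $\Pi^I=V(1)$. The lower bound follows from $V(1)\ge a$ and Lemma 1(c).

For the upper bound, $a+y/D\le v(y)\le a+y/d$ gives $v(y/2)/v(y)\ge d/(2D)$. Lemma 1(b), together with Lemma 1(c) at $q=y_k$ and $y=y_k/2$, yields
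$$\Delta_k\ge\frac{V_k}{x_k}\ge\frac{d\sqrt\varepsilon}{24D}\,y_k.$$
Since $\sum_k\Delta_k\le1$, we get $\sum_{k=1}^Ny_k\le24D/(d\sqrt\varepsilon)$. Finally,
$$\Pi^I\le p_N=\sum_kw_kx_k\le a+\frac{\varepsilon}{d}\sum_{k=1}^Ny_k.\qquad\blacksquare$$

**Proof of Proposition 2:** Let $m=G(c)$ and $q^*=mc/(c-a)$. Condition (3) is equivalent to
$$(q^*-y)v(y)<aq^*=(q^*-m)c\quad\text{for }0<y<m.$$
Since $a<v(y)<c$ for such $y$, comparing slopes in $q$ gives
$$(q-y)v(y)<\begin{cases}aq,&q\le q^*,\\(q-m)c,&q\ge q^*.\end{cases}\tag{5}$$

Suppose that some $y\in(0,m)$ is optimal at some state $q$. By iterating $t$, we may assume that $t(y)=0$. Then $\ell_y(q)=\varepsilon(q-y)v(y)+\delta aq$. But $\ell_0(q)=aq$, and for $q\ge m$ we have $\ell_m(q)\ge\varepsilon(q-m)c+\delta aq$. By (5), one of these two choices is strictly better than $y$. So no $y\in(0,m)$ is optimal at any state, which proves the first statement.

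For the second, use induction on $n$. If all earlier cutoffs lie in $\{a\}\cup[c,1]$, the likelihood $\mathcal L$ of the history under $\tilde F$ is a positive function of $\tilde F|_{[c,1]}$. Thus, for $x\in(a,c)$,
$$G_n(x)=\frac{E[\mathcal L\tilde F(x)]}{E[\mathcal L]}>\frac{E[\mathcal L\tilde F(c)]}{E[\mathcal L]}\,Q(x)=G_n(c)Q(x).$$

For the third, let $H=Q+Q(1-Q)/2$. This is a c.d.f. on $[a,c]$ with density between $Q'/2$ and $3Q'/2$. The functions $F/F(c)-Q$, for $F\in\mathcal T$, vanish at $a$ and $c$ and have a common Lipschitz constant. Since $Q'$ is bounded away from zero, they are bounded in absolute value by a common multiple of $Q(1-Q)$. Hence there is $\beta\in(0,1)$ such that
$$(1-\beta)H+\beta F/F(c)>Q\quad\text{on }(a,c),\text{ for all }F\in\mathcal T.\tag{6}$$

Let $F_1,F_2,\dots$ be dense in $\mathcal T$. Let $\tilde F$ coincide with $F_i$ on $[c,1]$ with probability $2^{-i}$. Independently, let its conditional distribution below $c$ be $H$ with probability $1-\beta$, and $F_j/F_j(c)$ with probability $\beta2^{-j}$. This prior has common density bounds and an atom at every $F_i$, so it is admissible for every $F\in\mathcal T$. By (6), it is pessimistic below $c$. $\blacksquare$

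**Proof of Proposition 3:** Lemma 3 supplies the lower bound and Lemma 4 the upper bound.

**Lemma 3.** *Let $c$ lie in a fixed compact subinterval of $(0,1)$. Let $G$ satisfy (3) and have density at least $d$ on $[c,1]$. As $L\to\infty$, uniformly in $c$ and $G$, we eventually have $x_1=c$, and*
$$1-\delta^N\ge(1-o(1))\varphi,\qquad V(1)\ge\varphi\,[c(1-G(c))-o(1)].$$

**Proof:** *Step 1: a candidate path.* Let $m=G(c)$. Set $z_0=W_0=0$, $z_1=m$, $W_1=am$ and $\pi_0=a$. For $k\ge1$, as long as $z_k\le1$, write $v_k=v(z_k)$ and define
$$\pi_k=\varepsilon v_k+\delta\pi_{k-1},\qquad z_{k+1}=z_k+\frac{W_k}{v_k-\pi_{k-1}},\qquad W_{k+1}=\frac{v_kW_k}{v_k-\pi_{k-1}}.\tag{7}$$
Let $A_k(q)=\delta W_k+(q-z_k)\pi_k$. By induction, $A_{k-1}(z_k)=W_k$ and
$$A_k(q)-A_{k-1}(q)=\varepsilon(v_k-\pi_{k-1})(q-z_{k+1}).\tag{8}$$

Let $K=\lfloor\sqrt{2(L-\log L)/\rho}\rfloor$. Since $\pi_{k-1}\le\delta^{k-1}a+(1-\delta^{k-1})v_k$ and $v_k\ge c$,
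$$\frac{W_{k+1}}{W_k}\le\frac{\delta^{-(k-1)}}{1-a/c},\qquad z_{k+1}-z_k=\frac{W_{k+1}}{v_k}\le\frac{W_{k+1}}c.$$
Also $Ka\le\sqrt{2L}\,e^{-L}$ and $e^{\rho K^2/2}\le e^L/L$. For $1\le k\le K$ it follows that
$$z_k-m\le\frac{Ka}{c}\,e^{\rho K^2/2}(1-a/c)^{-K}=O(L^{-1/2}).$$
Because $1-m\ge d(1-c)$, for large $L$ the recursion is defined up to $K$, with $K\ge4$ and $z_K<\min\{1,m+cd/2\}$.

Above $m$, $v$ is Lipschitz with constant $1/d$. So for states $q\le m+cd/2$,
$$y\mapsto(q-y)v(y)\text{ decreases at rate at least }c/2\text{ on }[m,q].\tag{9}$$

*Step 2: the candidate describes equilibrium play.* By the proof of Proposition 2, $t=0$ on $[0,z_1]$. We show by induction that, for $1\le k<K$,
$$t=z_{k-1}\text{ on }[z_k,z_{k+1}),\qquad t(z_{k+1})=z_k.$$
Assume this for all smaller indices, so that $\ell_{z_i}=A_i$ for $i\le k$. Take $q\in(z_k,z_{k+1}]$ and consider first the choices $y\le z_k$.

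- No $y\in(0,m)$ is optimal.
- If $y\in(z_i,z_{i+1})$ with $1\le i<k$, then $t(y)=t(z_i)$. By (4) and (9), $z_i$ is strictly better than $y$.
- Among $z_0,\dots,z_k$, (8) shows that $z_{k-1}$ is strictly best if $q<z_{k+1}$, and that $z_{k-1}$ and $z_k$ tie for best if $q=z_{k+1}$.

Suppose now that some $y>z_k$ is optimal at $q$. By iterating $t$, we find $y'\in(z_k,z_{k+1})$ that is optimal at a state $q'\le q$ and has $t(y')\le z_k$. The three observations, applied at state $y'$, give $t(y')=z_{k-1}=t(z_k)$. By (4) and (9), $z_k$ is then strictly better than $y'$ at $q'$. This contradiction completes the induction.

*Step 3: conclusions.* Step 2 gives $\nu(z_k)=k$ for $k\le K$. Since $1>z_K$, Lemma 1(a) gives $y_N\ge z_{K-1}$, so $N\ge K-1$. As $\nu(y_2)=2$, we have $y_2<z_3$. The only positive value of $t$ below $z_3$ is $m$, so $y_1=m$ and $x_1=c$.

Next, $\rho(K-1)\ge\sqrt{2\rho(L-\log L)}-2\rho=(1-o(1))s$. Concavity of $1-e^{-s}$ gives $1-\delta^{K-1}\ge(1-o(1))\varphi$. Finally,
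$$V(1)\ge A_{K-1}(1)\ge(1-z_K)\,c\,(1-\delta^{K-1}).\qquad\square$$

**Lemma 4.** *Let $\Lambda(X)=\max\{L,0\}+\log\frac4{dX}$.*

*(a) In an accurate negotiation, for every $\eta\in(0,1]$,*
$$\sum_{k:\,x_k\le\eta}w_kx_k\le4a+\sqrt\varepsilon+36\eta\Big(\varepsilon\Lambda(\eta)+\sqrt{\varepsilon\Lambda(\eta)}\Big).$$

*(b) Fix $\eta\in(0,1)$, define $\alpha$ and $\hat c$ as in Section 5, and let $\delta\to1$ and $L\to\infty$. Uniformly over accurate negotiations, $\alpha\le(1+o(1))\varphi$. Moreover, for $\psi(x)=x(1-F(x))$ and for $\psi(x)=\int_a^xu\,dF(u)$,*
$$\Big|\sum_kw_k\psi(x_k)-\alpha\,\psi(\hat c)\Big|\le(144\eta+o(1))\,\varphi.$$

**Proof:** Call a round $k\in\{1,\dots,N\}$ *slow* if $V_k\le\sqrt\varepsilon$, and *fast* otherwise. The slow rounds form an initial segment of the indices. Lemma 1(b) gives $\Delta_k\ge V_k$, so at most $1/\sqrt\varepsilon$ rounds are fast.

*Step 1: counting slow rounds.* For $\lambda\in(0,1)$, let $g_\lambda(u)=-\log(1-\lambda+\lambda e^{-u})$. This function is increasing and concave, vanishes at $0$, and converges to $u$ as $\lambda\to1$.

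Suppose that rounds $i,\dots,i+J+1$ are slow and have cutoffs in $[X,X/\lambda]$, where $X\ge2a$. Accuracy gives $y_i\ge d(X-a)-da/2\ge dX/4$, so $V_i\ge adX/4$. For $0\le r\le J$ we have $p_{i+r-1}\ge(1-\delta^r)X$. Lemma 1(b) then gives $\log(V_{i+r+1}/V_{i+r})\ge g_\lambda(\rho r)$. Summing, and using $V_{i+J+1}\le\sqrt\varepsilon$,
$$\sum_{r=0}^Jg_\lambda(\rho r)\le\Lambda(X).\tag{10}$$

*Step 2: part (a).* Take $\lambda=1/2$ and write $\Lambda=\Lambda(X)\ge1$. Since $\delta^r\le1/(1+r\varepsilon)$,
$$g_{1/2}(\rho r)\ge\frac{1-\delta^r}2\ge\frac{r\varepsilon}{2(1+J\varepsilon)}.$$
Thus (10) implies $\varepsilon J^2\le4\Lambda(1+J\varepsilon)$, and so $J\le4\Lambda+2\sqrt{\Lambda/\varepsilon}$. Consequently, at most $6(\Lambda+\sqrt{\Lambda/\varepsilon})$ slow rounds have cutoffs in $[X,2X]$.

Cutoffs of at most $4a$ contribute at most $4a$ to the sum in (a). Fast rounds contribute at most $\sqrt\varepsilon$, because $w_k\le\varepsilon$ for $k\ge1$. Every other cutoff in the sum lies in an interval $(X_j,2X_j]$ with $X_j=2^{-j}\eta>2a$ and $j\ge1$. As $\Lambda(X_j)\le(1+j)\Lambda(\eta)$, these cutoffs contribute at most
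$$12\eta\Big(\varepsilon\Lambda(\eta)+\sqrt{\varepsilon\Lambda(\eta)}\Big)\sum_{j\ge1}(1+j)2^{-j}.$$
The series equals $3$, which proves (a).

*Step 3: cutoffs below $\eta$.* From now on $\eta$ is fixed, $\delta\to1$ and $L\to\infty$. Since $\varphi\ge\min\{s,1\}/2$ and $\sqrt\varepsilon/s\le1/\sqrt{2L}$, both $a$ and $\sqrt\varepsilon$ are $o(\varphi)$. Eventually $\varepsilon\Lambda(\eta)\le s^2$. Use (a) when $s\le1$, and the trivial bound $\eta$ when $s>1$. In both cases,
$$\sum_{k:\,x_k\le\eta}w_kx_k\le(144\eta+o(1))\varphi.\tag{11}$$
If no cutoff exceeds $\eta$, this proves (b), since $0\le\psi(x)\le x$. So let $\hat c=x_j$.

*Step 4: few cutoffs lie far above $\hat c$.* Fix $\lambda<1$. If $x_k>\hat c/\lambda$, accuracy gives, eventually,
$$y_k-y_j\ge d\eta(1/\lambda-1)-da\ge d\eta(1-\lambda)/2.$$
By Lemma 1(b) and (c), $\Delta_k\ge V_k\ge\sqrt\varepsilon\,d\eta^2(1-\lambda)/12$. So only $O(1/\sqrt\varepsilon)$ cutoffs exceed $\hat c/\lambda$, with a constant depending on $\eta$ and $\lambda$.

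*Step 5: the length of the impasse.* Fix $\theta\in(0,1)$ and $\bar s>0$. If $s>\bar s$, then $\alpha\le1\le\varphi/(1-e^{-\bar s})$.

Suppose that $s\le\bar s$. By concavity, we can fix $\lambda$ so close to $1$ that $g_\lambda(u)\ge u/(1+\theta)$ on $[0,2\bar s]$. Let $J+2$ be the number of slow rounds with cutoffs in $[\hat c,\hat c/\lambda]$. If $\rho J\ge(1+\theta)s$, then (10) gives
$$(1+\theta)\frac{s^2}2\le\int_0^{\rho J}g_\lambda(u)\,du\le\rho\sum_{r=0}^Jg_\lambda(\rho r)\le\rho\Lambda(\eta)=(1+o(1))\frac{s^2}2,$$
which is eventually false. Adding the fast rounds and those of Step 4,
$$\rho N_\eta\le(1+\theta)s+O(\sqrt\varepsilon)=(1+\theta+o(1))s.$$
Concavity of $1-e^{-s}$ gives $\alpha\le(1+\theta+o(1))\varphi$. Since $\theta$ and $\bar s$ are arbitrary, $\alpha\le(1+o(1))\varphi$.

*Step 6: payoffs.* The weights of the cutoffs above $\eta$ sum to $\alpha$. By Step 4, for every fixed $\lambda<1$,
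$$\sum_{k:\,x_k>\eta}w_k(x_k-\hat c)\le(1/\lambda-1)\alpha+O(\sqrt\varepsilon).$$
By Step 5, and since $\lambda$ is arbitrary, this sum is $o(\varphi)$. Both functions $\psi$ are Lipschitz with constant $D$ and satisfy $0\le\psi(x)\le x$. Together with (11), this proves (b). $\square$

We now prove the three parts of the proposition.

*Part 2.* By Proposition 2, Lemma 3 applies to every $G_n$. Since $c$ is a cutoff, $|G_n(c)-F(c)|\le\gamma_n$. By (2), true profit differs from $V(1)$ by at most $\gamma_n$. Profit in negotiation $n$ is therefore at least
$$\varphi\,[c(1-F(c))-o(1)]-2\gamma_n.$$
Lemma 2 removes the last term in the long run, and $c(1-F(c))\ge dc(1-c)$. This proves part 2, uniformly for $c$ in compact subintervals of $(0,1)$.

*Part 1.* Since $M\ge d/4$, any monopoly price lies in $[d/4,\,1-d/(4D)]$. Apply part 2 at that price, with the prior from Proposition 2. This gives $\Pi^*\ge(1-o(1))\varphi M$.

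For the reverse inequality, take any sequence with $L\to\infty$ and pass to a subsequence on which $\delta$ converges. If the limit is below $1$, then $\varphi\to1$ and the bound $\Pi^*\le M$ suffices. If the limit is $1$, Lemmas 2 and 4(b) give $\Pi^*\le(M+144\eta+o(1))\varphi$ for every fixed $\eta$.

*Part 3.* Lemma 2 and Lemma 4(a) with $\eta=1$ give $\Pi^*=O(a+\sqrt\varepsilon)$ when $L\le L_0$. By Proposition 1, this is $O(\Pi^I)$. $\blacksquare$

**Proof of Corollary 1:** For fixed $\delta$, $a\to0$ implies $L\to\infty$ and $\varphi\to1$. If $\delta\to1$ and $L\to\infty$, then $a+\sqrt\varepsilon=o(\varphi)$, so $\Pi^*/\Pi^I\to\infty$ by Propositions 1 and 3. Otherwise, along a subsequence either $L$ is bounded above or $\varepsilon$ is bounded away from zero. In the first case, part 3 of Proposition 3 bounds the ratio. In the second, $\Pi^*\le M\le6\Pi^I/\sqrt\varepsilon$ does. $\blacksquare$

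**Proof of Proposition 4:** Let $c$ be a monopoly price and $m=F(c)$. In each part we construct a belief $G=\beta F+(1-\beta)F'$ that agrees with $F$ at all its equilibrium cutoffs and has $V(1)\ge(1-o(1))\varphi M$. Then $F$ and $F'$ give every outcome the same probability, so the posterior stays at $\beta$ and profit equals $V(1)$. Proposition 3 supplies the matching upper bound.

*Part 1.* Let $F'=F$ on $[c,1]$ and $F'=mH$ on $[a,c]$, and take $\beta$ from (6). Both $G$ and $F'$ satisfy (3). Proposition 2 and Lemma 3 give the required properties of $G$.

Let $(V,P)$ solve (1) for $G$. On $[0,m)$, replace $P(y)$ by $\varepsilon (F')^{-1}(y)+\delta a$. Payoffs from choices outside $(0,m)$ are unchanged. Choices in $(0,m)$ remain strictly suboptimal, by (5) for $F'$. The modified pair therefore solves (1) for $F'$ with the same maximizers. By uniqueness, the equilibrium offers coincide.

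*Part 2.* Let $z_k$, $\pi_k$, $A_k$ and $K$ be as in Lemma 3 for the belief of part 1. Write $b=z_2-m<cd/2$, and note that $z_2=q^*$ and $az_2=bc$. Holding $a$ and $\delta$ fixed, we define a new belief $G$ through a continuously differentiable quantile function $v$ with $v'>0$. For small $\kappa,\xi>0$:

- on $[0,m]$, $\ v(y)=az_2/(z_2-y)-\kappa y(m-y)^2$;
- on $[m,m+\xi]$, $\ v'$ falls linearly from $c/b$ to $1/d$;
- above $m+\xi$, $\ 0<v'\le1/d$, and $v=F^{-1}$ from $m+b/2$ onward.

The first piece has $v(m)=c$ and $v'(m)=c/b>2/d$, and it satisfies (3). The last piece can be fitted because, for small $\xi$, the required increase $F^{-1}(m+b/2)-v(m+\xi)$ lies strictly between $0$ and $(b/2-\xi)/d$.

Consider states $q\in[m,m+cd/2]$. The function $(q-y)v(y)$ is strictly concave for $m\le y\le\min\{q,m+\xi\}$, and it decreases at rate at least $c/2$ thereafter. Its derivative at $m$ has the sign of $q-z_2$. Its unique maximizer $r(q)$ on $[m,q]$ is therefore $m$ for $q\le z_2$, and lies in $(m,m+\xi)$ for $q>z_2$. In the latter case the first-order condition gives $v'(r(q))\ge c/(q-m)$, so
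$$\frac{c}{2b\xi}\,(r(q)-m)\le\frac cb-v'(r(q))\le\frac{c}{b^2}(q-z_2).$$
Since $v'\le c/b$ above $m$, it follows that
$$v(r(q))-c\le\frac{2c\xi}{b^2}(q-z_2).\tag{12}$$

We now repeat Step 2 of Lemma 3. As before, $t=0$ on $[0,z_2)$, $t(z_2)=m$ and $\ell_{z_2}=A_2$. At $q>z_2$, the best choice below $z_2$ is now $r(q)$, with payoff
$$\tilde A_1(q)=\varepsilon(q-r(q))v(r(q))+\delta aq.$$
We have $\tilde A_1(z_2)=A_1(z_2)$. By the envelope theorem and (12), the slope of $\tilde A_1$ converges uniformly to $\pi_1$ as $\xi\to0$. So for small $\xi$, the difference $A_2-\tilde A_1$ is strictly increasing, and its zero $\tilde z_3$ converges to $z_3$.

The only comparison that changes concerns choices $y\in(z_2,\tilde z_3)$ with $t(y)=r(y)$. For such $y$ and states $y\le q\le m+cd/2$, two applications of (4), together with (12), give
$$\ell_y(q)-\ell_{z_2}(q)\le\varepsilon(y-z_2)\Big(-\frac c2+\frac{2c\xi}{b^2}\Big)<0$$
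for small $\xi$. These choices are thus again strictly worse than $z_2$, and the induction gives $t=r$ on $[z_2,\tilde z_3)$ and $t(\tilde z_3)=z_2$. From there it proceeds unchanged, with $\tilde A_1$ in place of $A_1$ and with (7) restarted from $\tilde z_3$, $\tilde W_3=A_2(\tilde z_3)$ and $\pi_2$. The resulting points $\tilde z_k$, $k\le K$, converge to $z_k$ as $\xi\to0$. For small $\xi$, Step 3 of Lemma 3 therefore gives $N\ge K-1\ge3$ and $V(1)\ge(1-o(1))\varphi M$.

Since $\nu(y_3)=3$, we have $y_3<\tilde z_4$. Below $\tilde z_4$, the values of $t$ lie in $\{0\}\cup[m,m+\xi)\cup\{z_2\}$, and only $z_2$ among these has $\nu=2$. Hence $y_2=z_2$ and $y_1=m$. Every state on the path thus lies where $v=F^{-1}$, so $G$ agrees with $F$ at every cutoff. Finally, for small $\beta>0$, the distribution $F'=(G-\beta F)/(1-\beta)$ has a continuous positive density. $\blacksquare$

**Proof of Proposition 5:** By Lemma 2, it suffices to consider accurate negotiations. Lemma 4(b) holds uniformly over them for each fixed $\eta$. Letting $\eta\to0$ slowly enough and using (2) gives the first statement. If the prior is pessimistic below $c$, then Proposition 2 and Lemma 3 give $\hat c=x_1=c$, $N_\eta=N$ and $\alpha\ge(1-o(1))\varphi$. $\blacksquare$

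**Proof of Corollary 2:** The upper bound follows from Proposition 5. For each fixed $c<1$, the prior from Proposition 2 has long-run loss $\varphi\int_a^cx\,dF(x)+o(\varphi)$. Since $\int_c^1x\,dF(x)\le D(1-c)$, letting $c\to1$ gives the lower bound. $\blacksquare$
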